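# A Short Convergence Analysis of ADMM-based Federated Learning over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning over wireless links must cope with channel noise and with clients that take part only occasionally. Lari, Arablouei, Gogineni, and Werner designed the RERCE-Fed algorithm for this setting. Their main theorem states that it is unbiased and that its mean-square error (MSE) has a finite limit. This theorem cannot be proved at full strength, because it is false as stated. We prove a corrected theorem from one exact identity and one Lyapunov inequality. The mean converges for every penalty parameter and participation level, and it is unbiased once the initial server model is rescaled. Any nonzero link noise makes the MSE grow at least linearly. Under an explicit condition on the penalty parameter, we determine the MSE up to a geometrically small remainder. Finally, we show that changing the uplink message restores a finite steady-state MSE without altering the noise-free iterates.

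## I. Introduction

In federated learning, a server and its clients fit a common model by exchanging estimates while the data stay with the clients. The exchanged messages may be noisy, and often only a few clients are contacted per round. RERCE-Fed [1] addresses both issues for weighted least-squares (WLS) regression. It is obtained from the alternating direction method of multipliers (ADMM) by removing the dual variables and scheduling clients at random.

The only convergence analysis of RERCE-Fed that we know is the one in [1]. It uses Jordan forms of matrices of orders $2KL$ and $4K^2L^2$, where $K$ is the number of clients and $L$ is the model size. It also imports spectral results from [2] and tabulates block Kronecker moments in more than thirty cases. Its conclusions fail on scalar examples, so a simpler proof has to begin with a corrected statement.

Our argument builds on familiar ideas. Xiao, Boyd, and Kim [3] split noisy consensus into a randomly walking average and a stable deviation. The accumulation of noise in a conserved quantity is also known in gradient tracking [4], [5]. Quadratic Lyapunov functions are standard for ADMM [6, Appendix A]. Dai and Yan [7] use one for FedDyn with partial participation and possibly singular local Hessians, but with ideal links and a different server update. What we add is the splitting and the Lyapunov function that fit RERCE-Fed.

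The contributions of this paper are the following.

- We prove mean convergence for all parameters, find the exact limit, and identify the initialization that makes it unbiased.
- We show that the MSE diverges under link noise, and we give the expansion that replaces the steady-state formula of [1]. One inequality serves both the mean and the mean-square analysis. No result of [1] or [2] is used.
- We give a modified uplink for which both conclusions of [1] hold when the penalty parameter is large enough.

Section II states the algorithm and the claims of [1]. Section III decouples the recursion, and Section IV proves the corrected theorem. Section V gives counterexamples, and Section VI concludes. The Lyapunov argument is in the Appendix.

## II. Federated Regression over Noisy Links

### A. Weighted Least-Squares Problem

Client $k\in\{1,\dots,K\}$ holds fixed data $(X_k,y_k)$ and a positive semidefinite weight matrix $W_k$. Put
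$$H_k=2X_k^\top W_kX_k,\qquad b_k=2X_k^\top W_ky_k,\qquad H=\sum_kH_k .$$
As in [1], $H$ is invertible, and the WLS solution is $w^\star=H^{-1}\sum_kb_k\in\mathbb R^L$. Individual matrices $H_k$ may be singular. Let $h=\max_k\lambda_{\max}(H_k)$.

For a penalty parameter $\rho>0$, define
$$M_k=\rho(H_k+\rho I)^{-1},\qquad B_k=I-M_k,\qquad \hat w_k=(H_k+\rho I)^{-1}b_k .$$
The matrix $M_k$ is written $\rho\mathbf N_k$ in [1]. For each $k$, the matrices $H_k,M_k,B_k$ commute, are positive semidefinite, and satisfy
$$H_kM_k=\rho B_k. \tag{1}$$
We write $\|y\|_A^2=y^\top Ay$.

### B. RERCE-Fed

In round $n\ge0$, the server selects a set $\mathcal S_n$ of $C$ clients. Let $a_{k,n}$ be the indicator of $k\in\mathcal S_n$, and let $p=C/K$. The server sends $s_n=2w_n-w_{n-1}$, and the models are updated by
$$w_{k,n+1}=w_{k,n}+a_{k,n}M_k(s_n+\zeta_{k,n}-w_{k,n}), \tag{2a}$$
$$w_{n+1}=\frac1C\sum_ka_{k,n}(w_{k,n+1}+\eta_{k,n}). \tag{2b}$$
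Here $\zeta_{k,n}$ is the downlink noise and $\eta_{k,n}$ is the uplink noise.

The initial values are $w_{k,0}=\hat w_k$ and $w_{-1}=0$. Two choices of $w_0$ appear in [1]: its Section II-B uses $\frac1K\sum_k\hat w_k$, and its Algorithm 1 uses $0$. We allow any square-integrable $w_0$ that is independent of the noise and schedule of rounds $n\ge0$.

### C. Assumptions and Claims

**A1:** The noise vectors have zero mean and covariances $\sigma_{\zeta_k}^2I$ and $\sigma_{\eta_k}^2I$. They are mutually independent and independent of the schedule.

**A2:** The sets $\mathcal S_n$ are independent and uniformly distributed over the subsets of size $C$.

A2 is the schedule used in the algorithm and in the moment calculations of [1]. The assumption printed there takes independent Bernoulli indicators instead. Remark 1 covers that reading.

The main theorem of [1, Section IV] consists of two claims.

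**C1:** $\mathbb E[w_{k,n}]\to w^\star$ for every $k$.

**C2:** The total client MSE, $\sum_k\mathbb E\|w_{k,n}-w^\star\|^2$, has a finite steady-state value.

## III. Decoupling of RERCE-Fed

In this section, we write each client model as a common center plus a linear function of differences between models. The two parts obey separate recursions.

### A. Differences

Define
$$d_n=w_n-w_{n-1},\qquad e_{k,n}=w_n-w_{k,n},\qquad z_{k,n}=e_{k,n}+d_n=s_n-w_{k,n},$$
$$t_n=\frac1C\sum_ka_{k,n}B_kz_{k,n},\qquad v_n=\frac1C\sum_ka_{k,n}(M_k\zeta_{k,n}+\eta_{k,n}).$$
By (2a), a selected client has $w_{k,n+1}=s_n-B_kz_{k,n}+M_k\zeta_{k,n}$. Hence $w_{n+1}=s_n-t_n+v_n$, which gives
$$d_{n+1}=d_n-t_n+v_n, \tag{3a}$$
$$e_{k,n+1}=z_{k,n}-a_{k,n}M_k(z_{k,n}+\zeta_{k,n})-t_n+v_n. \tag{3b}$$
With $x_n=\operatorname{col}\{e_{1,n},\dots,e_{K,n},d_n\}$, this reads
$$x_{n+1}=F_nx_n+\nu_n, \tag{4}$$
where $\nu_n$ collects the noise terms.

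The matrix $F_n$ depends only on the current indicators, so it is independent of the current iterates. The dependence is affine. Therefore $\bar F=\mathbb E[F_n]$ is obtained by replacing every $a_{k,n}$ with $p$.

### B. Center

Define
$$c_n=H^{-1}\Big(\sum_kH_kw_{k,n}+\rho Cd_n\Big). \tag{5}$$
By (1), (2a), and (3a),
$$H(c_{n+1}-c_n)=\rho\sum_ka_{k,n}B_k(z_{k,n}+\zeta_{k,n})-\rho Ct_n+\rho Cv_n .$$
The terms in $z_{k,n}$ cancel. Since $B_k+M_k=I$, we obtain
$$c_{n+1}=c_n+u_n,\qquad u_n=\rho H^{-1}\sum_ka_{k,n}(\zeta_{k,n}+\eta_{k,n}). \tag{6}$$
Thus the center is a random walk. Its steps have zero mean and mean square
$$\kappa=\mathbb E\|u_n\|^2=p\rho^2\operatorname{tr}(H^{-2})\sum_k(\sigma_{\zeta_k}^2+\sigma_{\eta_k}^2). \tag{7}$$
Because $H_k\hat w_k=b_k-\rho\hat w_k$, it starts at
$$c_0=w^\star+\rho H^{-1}\Big(Cw_0-\sum_j\hat w_j\Big). \tag{8}$$
Finally, substituting $w_{j,n}=w_n-e_{j,n}$ in (5) gives
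$$w_{k,n}=c_n+T_kx_n,\qquad T_kx=-e_k+H^{-1}\Big(\sum_jH_je_j-\rho Cd\Big). \tag{9}$$

## IV. Performance Analysis

Call a linear map on a finite-dimensional space *stable* if its powers tend to zero. Its spectral radius is then below one, and the powers decay geometrically. On symmetric matrices, define $\mathcal L(R)=\mathbb E[F_nRF_n^\top]$.

**Proposition 1:** The matrix $\bar F$ is stable for all $\rho>0$ and $1\le C\le K$. The map $\mathcal L$ is stable if
$$2K(K-C)\,h\le\rho\,C^2(K-1). \tag{10}$$

The proof is in the Appendix. Condition (10) holds for every $\rho$ when $C=K$. For any data and any $C$, it holds when $\rho$ is large enough.

**Theorem 1:** Assume A1 and A2. There is $\theta\in(0,1)$ such that the following hold for every client $k$ as $n\to\infty$.

(a) For all $\rho$ and $C$,
$$\mathbb E[w_{k,n}]=w^\star+\rho H^{-1}\Big(C\,\mathbb E[w_0]-\sum_j\hat w_j\Big)+O(\theta^n).$$

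(b) For all $\rho$ and $C$,
$$\mathbb E\|w_{k,n}-w^\star\|^2\ge\kappa n-O(1).$$

(c) If $\mathcal L$ is stable, and in particular under (10),
$$\mathbb E\|w_{k,n}-w^\star\|^2=\kappa n+\mathcal E_k+O(\theta^n),$$
where the constant $\mathcal E_k$ is given by (14).

The next three subsections prove the three parts.

### A. Mean Convergence

By (4) and (6), $\mathbb E[x_n]=\bar F^n\mathbb E[x_0]$ and $\mathbb E[c_n]=\mathbb E[c_0]$. So (9) gives
$$\mathbb E[w_{k,n}]=\mathbb E[c_0]+T_k\bar F^n\mathbb E[x_0].$$
Proposition 1 and (8) now prove (a).

Consequently, C1 holds if and only if
$$\mathbb E[w_0]=\frac1C\sum_{j=1}^K\hat w_j. \tag{11}$$
The sum runs over all $K$ clients, but the divisor is $C$. The choice $w_0=\frac1K\sum_j\hat w_j$ has bias $-(1-p)\rho H^{-1}\sum_j\hat w_j$, which vanishes under full participation. The choice $w_0=0$ has bias $-\rho H^{-1}\sum_j\hat w_j$.

### B. Mean-Square Behavior

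Let
$$R_n=\mathbb E[x_nx_n^\top],\quad Z_n=\mathbb E[x_n(c_n-w^\star)^\top],\quad \Psi=\mathbb E[\nu_n\nu_n^\top],\quad\Gamma=\mathbb E[\nu_nu_n^\top].$$
The last two matrices do not depend on $n$. Given the past and $\mathcal S_n$, both $\nu_n$ and $u_n$ have zero mean. Therefore (4) and (6) yield
$$R_{n+1}=\mathcal L(R_n)+\Psi,\qquad Z_{n+1}=\bar FZ_n+\Gamma, \tag{12}$$
and (9) yields the exact formula
$$\mathbb E\|w_{k,n}-w^\star\|^2=\mathbb E\|c_0-w^\star\|^2+\kappa n+2\operatorname{tr}(T_kZ_n)+\operatorname{tr}(T_kR_nT_k^\top). \tag{13}$$
Since $\bar F$ is stable, $Z_n$ converges geometrically to $Z=(I-\bar F)^{-1}\Gamma$. The last term of (13) is nonnegative. This proves (b).

In particular, C2 fails as soon as one noise variance is positive.

### C. Long-Run Mean-Square Error

If $\mathcal L$ is stable, (12) shows that $R_n$ converges geometrically to $R=(\mathrm{id}-\mathcal L)^{-1}(\Psi)$. Then (13) proves (c) with
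$$\mathcal E_k=\mathbb E\|c_0-w^\star\|^2+2\operatorname{tr}(T_kZ)+\operatorname{tr}(T_kRT_k^\top). \tag{14}$$
This completes the proof of Theorem 1. ∎

Under the hypothesis of (c), the error about the moving center does reach a steady state:
$$\mathbb E\|w_{k,n}-c_n\|^2\to\operatorname{tr}(T_kRT_k^\top).$$
If in addition the links are ideal and $w_0=\frac1C\sum_j\hat w_j$, then $\kappa=\mathcal E_k=0$. Every client model then converges to $w^\star$ geometrically in mean square.

*Remark 1:* Suppose the indicators are independent Bernoulli variables with mean $p$. After substituting (2a) in (2b) and using $a_{k,n}^2=a_{k,n}$, the update is affine in the indicators. The means are therefore the same as under A2, and (a) is unchanged.

The step in (6) gains the term $\rho(|\mathcal S_n|-C)H^{-1}s_n$. This term has zero mean given the past and is uncorrelated with $u_n$. Hence $\mathbb E\|c_n-w^\star\|^2\ge\kappa n$. If all client models were bounded in mean square, (2b) and (5) would make $c_n$ bounded too. So C2 also fails under this reading whenever $\kappa>0$.

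*Remark 2:* The slope $\kappa$ is proportional to $\rho^2\operatorname{tr}(H^{-2})$ and can be very small for informative data. This may explain the steady states reported in the simulations of [1], which we have not repeated. We do not claim that those simulations satisfy (10).

### D. Restoring a Steady State

Let $g_{k,n}=(H_kw_{k,n}-b_k)/\rho$ be the scaled local gradient. By (5),
$$c_n=w^\star+\rho H^{-1}\Big(\sum_kg_{k,n}+Cd_n\Big). \tag{15}$$
The expression in parentheses should stay at zero, but (2b) lets noise accumulate in it.

To prevent this, let each selected client send $g_{k,n+1}$ in place of $w_{k,n+1}$. The server stores $\tilde g_{k,n+1}=g_{k,n+1}+\eta_{k,n}$ for selected clients and keeps the old entry for the others. It replaces (2b) with
$$w_n=w_{n-1}-\frac1C\sum_{k=1}^K\tilde g_{k,n},\qquad n\ge0. \tag{16}$$
The initial entries $\tilde g_{k,0}$ are arbitrary fixed vectors. Keeping the latest gradients in a table is the device of the stochastic average gradient method [8]. The second algorithm of [1] also stores past messages.

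The number and length of the messages are unchanged. With ideal links and $\tilde g_{k,0}=g_{k,0}=-\hat w_k$, equations (6), (8), and (15) show that the iterates are those of RERCE-Fed started at $w_0=\frac1C\sum_j\hat w_j$.

**Corollary 1:** Under A1 and A2, the algorithm (2a), (16) satisfies C1 for all $\rho$ and $C$. It satisfies C2 whenever $\mathcal L$ is stable, and in particular under (10).

*Proof:* Put $\delta_{k,n}=\tilde g_{k,n}-g_{k,n}$. Then
$$\delta_{k,n+1}=(1-a_{k,n})\delta_{k,n}+a_{k,n}\eta_{k,n},\qquad c_n=w^\star-\rho H^{-1}\sum_k\delta_{k,n}.$$
Also, $g_{k,n+1}-g_{k,n}=a_{k,n}B_k(z_{k,n}+\zeta_{k,n})$. Subtracting (16) at consecutive times therefore gives (3) again, now with
$$v_n=\frac1C\sum_ka_{k,n}(\delta_{k,n}-\eta_{k,n}-B_k\zeta_{k,n}).$$
Thus $q_n=\operatorname{col}\{x_n,\delta_{1,n},\dots,\delta_{K,n}\}$ obeys a recursion $q_{n+1}=F_n'q_n+\nu_n'$ of the same kind as (4). The matrix $F_n'$ is block triangular, with diagonal blocks $F_n$ and $(1-a_{k,n})I$. By (9), $w_{k,n}-w^\star=T_k'q_n$ for a fixed matrix $T_k'$. Since $\mathbb E[F_n']$ is stable, C1 follows.

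Now suppose $\mathcal L$ is stable, and run the recursion without noise from any fixed $q_0$. Then $\mathbb E\|\delta_{k,n}\|^2=(1-p)^n\|\delta_{k,0}\|^2$. So $x_{n+1}=F_nx_n+f_n$, where $f_n$ decays geometrically in mean square and is independent of $F_{n+1},F_{n+2},\dots$. Unrolling gives
$$x_n=F_{n-1}\cdots F_0x_0+\sum_{j<n}F_{n-1}\cdots F_{j+1}f_j .$$
By independence and the stability of $\mathcal L$, these $n+1$ terms have mean square $O(\theta^n)$, uniformly in $j$, for some $\theta<1$. Hence $\mathbb E\|q_n\|^2\to0$, so the map $\mathcal L'(R)=\mathbb E[F_n'RF_n'^\top]$ is stable.

With noise, the first recursion of (12) applies to $q_n$. Therefore $\mathbb E[q_nq_n^\top]$ tends to $R'=(\mathrm{id}-\mathcal L')^{-1}(\mathbb E[\nu_n'\nu_n'^\top])$, and the MSE of client $k$ tends to $\operatorname{tr}(T_k'R'T_k'^\top)$. ∎

## V. Counterexamples

In this section, we give three examples for the original algorithm (2). All have $L=1$ and can be checked by hand.

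### A. Divergence under Link Noise

Take $K=C=1$, $H_1=\rho=1$, and $w_0=\hat w_1$. Let the uplink be ideal and the downlink noise have variance $\sigma^2>0$. Then $w_{1,n}=w_n$ and $d_{n+1}=(d_n+\zeta_{1,n})/2$. Summing gives
$$\operatorname{Var}(w_{1,n})=\sigma^2\sum_{i=1}^n(1-2^{-i})^2=\sigma^2\Big(n-\frac53\Big)+O(2^{-n}).$$
This refutes C2 directly and agrees with (7) and (14).

The example also locates the error in [1]. The transition matrix used there, and the limit of its powers, are
$$\mathcal A=\begin{bmatrix}3/2&-1/2\\1&0\end{bmatrix},\qquad\mathcal A^\infty=\begin{bmatrix}2&-1\\2&-1\end{bmatrix}.$$
Appendix C of [1] asserts that the second column of the limit is zero. With identity weighting, the quantity that Proposition 1 of [1] claims to vanish equals $2\sigma^2$.

### B. Bias under Random Scheduling

Take $K=2$, $C=1$, and $H_k=b_k=\rho=1$. Then $w^\star=1$ and $\hat w_k=1/2$. By Theorem 1(a), the two initializations of [1] give limiting means $3/4$ and $1/2$. This refutes C1.

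Two steps of the mean analysis in [1] fail when $C<K$. Its transition matrix contains past indicators and so is not independent of the state. In addition, the inner product of its $i$th left and right eigenvectors is $1+\rho(K-C)(H^{-1})_{ii}$, whereas the argument needs it to be $1$.

### C. Instability without Noise

The stability hypothesis in Theorem 1(c) cannot be dropped. Take ideal links, $C=1$, $K\ge2$, $H_1=h$, $b_1\neq0$, and $H_k=b_k=0$ for $k\ge2$. Use the unbiased start $w_0=\hat w_1$, so that $e_{1,0}=0$ and $d_0\ne0$. Put $\beta=h/(h+\rho)$.

By (3), a round without client 1 maps $(e_1,d)$ to $(e_1+d,\,d)$. A round with client 1 maps it to $(0,\,d-\beta(e_1+d))$. Let $\tau_m$ count the rounds through the $m$th selection of client 1, with $\tau_0=0$. Then
$$d_{\tau_m}=d_0\prod_{i=1}^m(1-\beta\gamma_i),$$
where the gaps $\gamma_i=\tau_i-\tau_{i-1}$ are independent geometric variables with mean $K$. We have
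$$\mathbb E(1-\beta\gamma_1)^2=1-2\beta K+\beta^2(2K^2-K),$$
which exceeds one exactly when $\rho<(K-\frac32)h$. In that case $\mathbb E[r^{\gamma_1}(1-\beta\gamma_1)^2]\ge1$ for some $r\in(0,1)$, and
$$\sum_nr^n\,\mathbb E[d_n^2]\ge\sum_m\mathbb E[r^{\tau_m}d_{\tau_m}^2]=\infty .$$
So $\mathbb E[d_n^2]$ is unbounded. Since $w_n$ is always one of the client models, the total client MSE is unbounded too.

For $C=1$, condition (10) reads $\rho\ge2Kh$. As a condition on $K$ and $h$, it is therefore sharp up to a factor that tends to $2$ as $K$ grows.

## VI. Conclusion and Future Work

We analyzed RERCE-Fed by separating a random walk from a linear recursion for model differences. The algorithm always converges in the mean, and it is unbiased exactly under (11). The finite steady-state MSE claimed in [1] does not exist over noisy links. Theorem 1(c) replaces that claim, and Corollary 1 recovers it for a modified uplink. Condition (10) is only sufficient. An explicit description of all data and penalty parameters for which $\mathcal L$ is stable is left for future work.

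## Appendix: Proof of Proposition 1

Run (3) without noise from an arbitrary fixed $x_0$. We treat two cases together.

1. Every $a_{k,n}$ is replaced with $p$, so that $x_n=\bar F^nx_0$.
2. The $a_{k,n}$ are the scheduling indicators and (10) holds. Here $\mathbb E[x_nx_n^\top]=\mathcal L^n(x_0x_0^\top)$.

In both cases, $a_{k,n}$ lies in $[0,1]$, has mean $p$, and is independent of $x_n$. The matrices $x_0x_0^\top$ span the symmetric matrices, so in both cases it suffices to prove $\mathbb E\|x_n\|^2\to0$.

We omit the index $n$ and mark the next iterate with $+$. Define
$$V=\|d\|^2+\frac1K\sum_k\|e_k\|_{B_k}^2,\qquad\bar B=\frac1K\sum_kB_k,\qquad\bar t=\frac1K\sum_kB_kz_k=\mathbb E[t\mid x].$$

*Step 1: The change in $V$.* Since $B_k+M_k=I$, expanding the squares shows that, for any vector $y$,
$$\|M_ky+t\|_{B_k}^2+\|B_ky-t\|_{M_k}^2=\|y\|_{B_kM_k}^2+\|t\|^2 .$$
We have $e_k^+=z_k-(a_kM_kz_k+t)$. Using the identity with $y=a_kz_k$, and then $a_k^2\le a_k$, we get
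$$\|e_k^+\|_{B_k}^2\le\|z_k\|_{B_k}^2-a_k\|z_k\|_{B_kM_k}^2-2\langle B_kz_k,t\rangle+\|t\|^2 .$$
From $e_k=z_k-d$ and $d^+=d-t$, we also have
$$\|e_k\|_{B_k}^2=\|z_k\|_{B_k}^2-2\langle B_kz_k,d\rangle+\|d\|_{B_k}^2,\qquad\|d^+\|^2=\|d\|^2-2\langle d,t\rangle+\|t\|^2 .$$
Averaging over $k$ and combining these three relations gives
$$V^+-V\le-\|d\|_{\bar B}^2-\frac1K\sum_ka_k\|z_k\|_{B_kM_k}^2+2\langle t-\bar t,\,t-d\rangle .$$
With $D=\frac1K\sum_k\|z_k\|_{B_kM_k}^2$, it follows that
$$\mathbb E[V^+\mid x]-V\le-\|d\|_{\bar B}^2-pD+2\,\mathbb E\big[\|t-\bar t\|^2\mid x\big]. \tag{17}$$

*Step 2: The sampling variance.* The last term of (17) is zero in case 1, and also when $C=K$. Otherwise, $t$ is the mean of $C$ of the vectors $B_kz_k$, drawn without replacement. Using $\mathbb E[a_ja_k]=\frac{C(C-1)}{K(K-1)}$ for $j\ne k$, we find
$$\mathbb E\big[\|t-\bar t\|^2\mid x\big]=\frac{K-C}{C(K-1)}\Big(\frac1K\sum_k\|B_kz_k\|^2-\|\bar t\|^2\Big)\le\frac{K-C}{C(K-1)}\,\frac h\rho\,D\le\frac{pD}2 .$$
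The first inequality uses $B_k^2=\rho^{-1}H_kB_kM_k\preceq(h/\rho)B_kM_k$, which follows from (1). The second is (10).

In both cases, then, $\mathbb E[V_{n+1}]\le\mathbb E[V_n]-\mathbb E\|d_n\|_{\bar B}^2$. Since $V_n\ge0$, summing gives $\sum_n\mathbb E\|d_n\|_{\bar B}^2\le V_0$. Moreover, $B_k\succeq H_k/(h+\rho)$, so $\bar B$ is positive definite. Hence $\mathbb E\|d_n\|^2\to0$.

*Step 3: The remaining coordinates.* Rewrite the noise-free form of (3b) as
$$e_k^+=(I-a_kM_k)e_k+d^+-a_kM_kd .$$
Put $\mu=\rho/(h+\rho)$. Then $\mu I\preceq M_k\preceq I$, so $(I-a_kM_k)^2\preceq(1-a_k\mu)I$. In the norm $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$, the triangle inequality gives
$$\|e_{k,n+1}\|_{L^2}\le\sqrt{1-p\mu}\,\|e_{k,n}\|_{L^2}+\|d_{n+1}\|_{L^2}+\|d_n\|_{L^2}.$$
This is a strict contraction with an input that tends to zero. Therefore $\|e_{k,n}\|_{L^2}\to0$ for every $k$, and $\mathbb E\|x_n\|^2\to0$. ∎
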